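\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\hX}{\widehat{\mathcal{X}}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Bin}{Bin}

\title{Unions of Simplices Embed with\\ Logarithmically Many Extra Latent Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the worst-case order of the number of extra latent dimensions that a continuous autoencoder needs when the data consist of simplices meeting along common faces, as triangulated data and nonnegative sparse codes do. General position embeds every $d$-dimensional simplicial complex in $\R^{2d+1}$. We prove that a finite $d$-dimensional complex in which every facet meets at most $k\ge2$ facets has a piecewise linear embedding in $\R^{d+O(\log k)}$. The constant is absolute and the total number of facets is unrestricted. The order is optimal: for $k\ge4$, the largest gap between embedding dimension and intrinsic dimension is $\Theta(\min\{\log k,d+1\})$. The embedding gives an exact ReLU autoencoder with a $1$-Lipschitz decoder. For a complex with $N\ge2$ facets in total, in its standard realization, we also give an explicit H\"older encoder into $\R^{d+O(\log N)}$ that has a $1$-Lipschitz decoder and a H\"older constant polynomial in the latent dimension.
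\end{abstract}

\section{Introduction}
\label{sec:intro}

A continuous autoencoder that reconstructs its data exactly places a homeomorphic copy of the data in its latent space. The narrowest possible bottleneck is therefore a topological invariant.

\begin{definition}[Embedding Dimension and Overhead]
The \emph{embedding dimension} of a compact dataset $\gX$ is the least $m$ for which there is a continuous injection $\gX\to\R^m$. If $\gX$ has intrinsic dimension $d$, we call $m-d$ its \emph{overhead}.
\end{definition}

\citet{chen2024least} designed Least Volume regularization to find this invariant, using a continuous encoder and a Lipschitz decoder. Their experiments on MNIST raise a basic question. They estimate dimensions between $8$ and $13$ for the individual digits, but about $19$ for the whole dataset. They attribute the difference to intersections between the classes, and note that it is hard to predict the embedding dimension of intersecting pieces from their dimensions (their \S8.4.1). The question is relevant whenever data are modelled as a union of manifolds \citep{brown2023verifying}.

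What should the overhead be? If continuity were not required, a point in one of $k$ flat pieces could be described by $d$ coordinates and a label of $\log_2k$ bits. But such a description jumps where the pieces meet. The standard continuous substitute is a generic projection, which can double the dimension. We show that the count ``$d$ coordinates and a label of logarithmic length'' can be achieved continuously for the following datasets.

\begin{assumption}[Simplicial Dataset]
\label{asp:simplicial}
The dataset is a finite simplicial complex of dimension $d$. Its \emph{facet degree} is at most $k$, where $k\ge2$: every facet (maximal simplex) meets at most $k$ facets, itself included.
\end{assumption}

Every finite complex satisfies the assumption for some $k$. One example is a mesh. Another is the set of nonnegative, normalized activation vectors whose active features are restricted to a list of admissible patterns. The contributions are:

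\begin{enumerate}
\item We prove that every dataset satisfying Assumption~\ref{asp:simplicial} has a piecewise linear (PL) embedding in $\R^m$ with
\[
m\le d+C\log k ,
\]
where $C$ is absolute (Theorem~\ref{thm:main}). The bound depends only on the local parameter $k$, however large the complex is. It improves on the classical $2d+1$ whenever $k\le\exp(d/C)$.

\item We show that the order is optimal (Theorem~\ref{thm:lower}). In particular, the worst-case overhead is $o(d)$ if and only if $\log k=o(d)$. When $d\ge2\log_2^2k$, the overhead can be at least $(1-o(1))\log_2k$, where $o(1)$ refers to $k\to\infty$.

\item We deduce that these datasets have exact ReLU autoencoders with $1$-Lipschitz decoders at this latent dimension (Corollary~\ref{cor:relu}). With the total number $N$ of facets in place of $k$, we give an explicit encoder whose H\"older constant is polynomial in the latent dimension (Theorem~\ref{thm:stable}).
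\end{enumerate}

The hypothesis that the pieces are simplices is needed: the bound fails for arbitrary balls glued along their boundaries (Remark~\ref{rem:balls}). Our constant $C$ is large, so the results describe growth rates and do not predict the figure for MNIST.

\paragraph{Outline}
Section~\ref{sec:problem} states the main theorems and explains the idea. Section~\ref{sec:theory} proves them. Section~\ref{sec:implementation} constructs the quantitative encoder. Section~\ref{sec:related} reviews related works, and Section~\ref{sec:conclusion} discusses the limitations.

\section{The Least Dimension Problem for Simplicial Datasets}
\label{sec:problem}

We describe a simplicial complex $K$ on $[n]=\{1,\dots,n\}$ by its facets $T_1,\dots,T_N\subseteq[n]$. Its dimension is $d=\max_i|T_i|-1$. Its standard realization, and the associated set of nonnegative sparse codes, are
\begin{align*}
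\gX_K&=\{x\in\R^n_+ : \textstyle\sum_tx_t=1,\ \supp x\subseteq T_i\text{ for some }i\},\\
\hX_K&=\{x\in\R^n_+ : \|x\|\le1,\ \supp x\subseteq T_i\text{ for some }i\}.
\end{align*}
Thus $\gX_K\subseteq\hX_K$, and $\hX_K$ has dimension $d+1$. Every geometric realization of $K$ is PL homeomorphic to $\gX_K$. Norms are Euclidean unless marked otherwise, $\log$ is the natural logarithm, and $C$ denotes absolute constants. We write $x_F$ for $x$ with its entries outside $F$ set to zero, and $x_+$ for the entrywise positive part.

\subsection{A Logarithmic Law}

\begin{theorem}[Logarithmic Overhead]
\label{thm:main}
Let $K$ be a finite $d$-dimensional simplicial complex of facet degree at most $k$, where $k\ge2$. Then $\gX_K$ has a PL embedding in $\R^m$ for some $m\le d+C\log k$.
\end{theorem}

\begin{theorem}[The Logarithm Is Necessary]
\label{thm:lower}
For all $d\ge0$ and $k\ge4$, some $d$-dimensional complex with at most $k$ facets has overhead at least $\min\{\lfloor\log_4k\rfloor,\,d+1\}$. If $d\ge2\log_2^2k$, some such complex has overhead at least $\log_2k-2\log_2\log_2k-4$.
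\end{theorem}

General position bounds the overhead by $d+1$. So for $k\ge4$, the largest overhead under Assumption~\ref{asp:simplicial} is $\Theta(\min\{\log k,d+1\})$.

If every vertex lies in at most $\Delta$ facets, Theorem~\ref{thm:main} applies with $k=\max\{2,(d+1)\Delta\}$. Read in the other direction, it says that a large overhead forces local complexity. If a compact triangulable space has overhead $s>C\log2$, then every triangulation of it has a facet that meets at least $\exp(s/C)$ facets.

\subsection{Intuition}

Project the data randomly to slightly more than $d$ dimensions. Points of different facets will often receive the same image. We would like to tell them apart by attaching a short label to each facet. The difficulty is that a point may lie in many facets, and continuity then forces it to carry a mixture of their labels. Mixtures of many short labels need not be distinguishable.

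The main observation is that, for nearby facets, the projection already takes care of the points with troublesome mixtures. A point lying in two very different facets lies in their intersection, which has low dimension. Because the data are nonnegative, this loss of dimension makes a collision exponentially unlikely. In the collisions that remain, the facets through each point form a cluster whose diameter is small compared with the distance between the two clusters. Labels that approximately preserve distances will separate such clusters.

Facets that are far apart in the complex need a different argument, because their number is unbounded. We separate them using a sparse set of landmark vertices.

\section{Theoretical Analysis}
\label{sec:theory}

Fix $K$ as in Theorem~\ref{thm:main}, and put $q=d+1$. Add new private vertices to the smaller facets until all facets have exactly $q$ vertices. This enlarges the complex without changing $d$, $N$, or which facets meet, so it suffices to embed the enlarged complex. Now
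\[
\delta(i,j)=|T_i\setminus T_j|=\tfrac12|T_i\triangle T_j|
\]
is an integer-valued metric on $[N]$.

We also use the graph $\Gamma$ on $[N]$ in which $i$ and $j$ are neighbors when $T_i\cap T_j\ne\emptyset$. A ball of radius $\ell$ in $\Gamma$ has at most $k^\ell$ elements. For $x\in\gX_K$, let
\[
I(x)=\{i:\supp x\subseteq T_i\}.
\]
This is a nonempty clique of $\Gamma$.

\begin{definition}[Collisions]
A \emph{collision} of a map $\pi$ is a pair of distinct points $x,y\in\gX_K$ with $\pi(x)=\pi(y)$. It is \emph{adjacent} if $T_i\cap T_j\neq\emptyset$ for some $i\in I(x)$ and $j\in I(y)$, and \emph{distant} otherwise.
\end{definition}

In an adjacent collision, any two members of $I(x)\cup I(y)$ are within distance $3$ in $\Gamma$. We make three separate random choices, each by the following lemma.

\begin{lemma}[Local Choices]
\label{lem:lll}
Attach independent random variables to the vertices of $K$. Suppose that each $i\in[N]$ is assigned at most $k^5$ events. Suppose that each of them has probability at most $k^{-14}$ and is determined by the variables at the vertices of facets within $\Gamma$-distance $3$ of $i$. Then, with positive probability, none of the events occurs.
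\end{lemma}

\begin{proof}
If events assigned to $i$ and $i'$ share a variable, then $i$ and $i'$ are within distance $7$. So each event is independent of the family of all events except at most $k^{12}$, counting itself. The Lov\'asz local lemma \citep{erdos1975problems} applies when the product of this number and the probability bound is at most $1/4$. Here the product is $k^{-2}\le1/4$.
\end{proof}

\subsection{Which Points Can a Random Projection Confuse?}

\begin{definition}[Loose Quadruple]
A quadruple $(i,i',j,j')\in[N]^4$ is \emph{loose} if
\[
\delta(i,j)\le24\bigl(\delta(i,i')+\delta(j,j')\bigr).
\]
Two nonempty sets $I,J\subseteq[N]$ are \emph{well separated} if $I\times I\times J\times J$ contains no loose quadruple.
\end{definition}

Loose quadruples are the ones that labels will not handle. The next lemma shows that they leave room for the projection to do so.

\begin{lemma}[Slack]
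\label{lem:slack}
Let $(i,i',j,j')$ be loose, and let $D=q+r$ with $r\ge1$. Put
\[
F=T_i\cap T_{i'},\qquad G=T_j\cap T_{j'},\qquad b=|F\triangle G|,\qquad D'=D-|F\cap G|.
\]
Then $\lambda:=D'-b/2$ satisfies $\lambda\ge r$ and $b\le98\lambda$.
\end{lemma}

\begin{proof}
Write $\alpha=\delta(i,i')$ and $\beta=\delta(j,j')$. Then $|F|=q-\alpha$ and $|G|=q-\beta$. Since $|F\cap G|+b/2=(|F|+|G|)/2$, we have $\lambda=r+(\alpha+\beta)/2$. The triangle inequality for symmetric differences gives
\[
b\le\alpha+2\delta(i,j)+\beta\le49(\alpha+\beta)\le98\lambda.\qedhere
\]
\end{proof}

Vectors in $\R^D$ are in \emph{general position} if any $D$ or fewer of them are linearly independent. We use the following classical count \citep{wendel1962problem,cover1965geometrical}. If $u_1,\dots,u_b\in\R^{D'}$ are in general position and $b\ge1$, then the number of sign vectors $\varepsilon\in\{\pm1\}^b$ for which some linear functional is positive on every $\varepsilon_tu_t$ is
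\begin{equation}
\label{eq:wendel}
2\sum_{l=0}^{D'-1}\binom{b-1}{l}.
\end{equation}

\begin{lemma}[Collision Probability]
\label{lem:wendel}
Fix $a_1,\dots,a_n\in\R^D$ in general position, and let $\pi z=\sum_t\varepsilon_tz_ta_t$ with independent uniform signs $\varepsilon_t$. In the setting of Lemma~\ref{lem:slack}, consider the event that $\pi x=\pi y$ for some distinct $x,y\in\R^n_+$ with $\supp x\subseteq F$ and $\supp y\subseteq G$. This event has probability at most $\exp(-r/49)$.
\end{lemma}

\begin{proof}
Suppose the event occurs, and put $z=x-y$. Then $z\ge0$ on $F\setminus G$ and $z\le0$ on $G\setminus F$. The vectors $a_t$ with $t\in F\cap G$ are independent, so $z$ does not vanish identically on $F\triangle G$. In particular, the event is impossible if $b=0$.

For $b\ge1$, pass to the quotient of $\R^D$ by the span of $\{a_t:t\in F\cap G\}$. It has dimension $D'$, and the images $\bar a_t$ with $t\in F\triangle G$ are in general position in it. The equation $\pi z=0$ gives a vanishing nontrivial nonnegative combination of the vectors
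\[
\varepsilon_t\bar a_t\quad(t\in F\setminus G),\qquad-\varepsilon_t\bar a_t\quad(t\in G\setminus F).
\]
So no linear functional is positive on all of them. Their signs are independent and uniform. By \eqref{eq:wendel}, Hoeffding's inequality and Lemma~\ref{lem:slack}, the probability is at most
\[
\Pr\bigl[\Bin(b-1,\tfrac12)\ge D'\bigr]\le\Pr\bigl[\Bin(b,\tfrac12)\ge\tfrac b2+\lambda\bigr]\le\exp(-2\lambda^2/b)\le\exp(-r/49).\qedhere
\]
\end{proof}

\begin{proposition}[The Projection]
\label{prop:projection}
Let $D=q+\lceil686\log k\rceil$. There is a linear map $\pi:\R^n\to\R^D$, with columns in general position, such that $I(x)$ and $I(y)$ are well separated for every adjacent collision $(x,y)$ of $\pi$.
\end{proposition}

\begin{proof}
Choose $\pi$ as in Lemma~\ref{lem:wendel}. Consider the loose quadruples $(i,i',j,j')$ in which the $\Gamma$-distances from $i$ to $i'$, from $i$ to $j$, and from $j$ to $j'$ are at most $1$, $3$ and $1$, respectively. Assign to $i$ the event of Lemma~\ref{lem:wendel} for each such quadruple. There are at most $k^5$ of them. Each has probability at most $k^{-14}$ and is determined by the signs on $T_i\cup T_j$. By Lemma~\ref{lem:lll}, some choice of signs avoids all these events.

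If $(x,y)$ is an adjacent collision, a loose quadruple in $I(x)\times I(x)\times I(y)\times I(y)$ would be one of those considered. The pair $(x,y)$ would then make its event occur.
\end{proof}

\begin{remark}
\label{rem:linear}
With $F=T_i$ and $G=T_j$, the same calculation bounds the collision probability by $\exp(-r^2/q)$. A union bound then gives a linear embedding as soon as $r>\sqrt{2q\log N}$. Proposition~\ref{prop:projection} uses a value of $r$ that does not grow with $d$. In this range collisions are common, and the proposition controls their type.
\end{remark}

\subsection{Short Labels Separate Adjacent Collisions}

\begin{lemma}[Separation of Mixtures]
\label{lem:hulls}
Let $I,J$ be well separated. Suppose that vectors $v_i$ satisfy
\begin{equation}
\label{eq:labels}
\delta(i,j)\le\|v_i-v_j\|^2\le3\,\delta(i,j)
\end{equation}
for all $i,j\in I\cup J$. Then the convex hulls of $\{v_i:i\in I\}$ and $\{v_j:j\in J\}$ are at distance at least $1/2$.
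\end{lemma}

\begin{proof}
Fix $i\in I$ and $j\in J$. Put
\[
u=\delta(i,j),\qquad\alpha=\max_{i'\in I}\delta(i,i'),\qquad\beta=\max_{j'\in J}\delta(j,j').
\]
Then $u>24(\alpha+\beta)$, and in particular $u\ge1$. The two hulls lie in balls of radii $\sqrt{3\alpha}$ and $\sqrt{3\beta}$ around $v_i$ and $v_j$. These radii sum to at most $\sqrt{6(\alpha+\beta)}\le\sqrt u/2$, while $\|v_i-v_j\|\ge\sqrt u$.
\end{proof}

\begin{proposition}[The Labels]
\label{prop:labels}
Let $s=\lceil480\log k\rceil$. There are $v_1,\dots,v_N\in\R^s$ satisfying \eqref{eq:labels} for all $i,j$ within $\Gamma$-distance $3$ of each other.
\end{proposition}

\begin{proof}
Attach to each vertex $t$ an independent Gaussian vector $\gamma_t\sim\mathcal N(0,I_s/s)$, and let $v_i=\sum_{t\in T_i}\gamma_t$. For $i\ne j$, the ratio $\|v_i-v_j\|^2/(2\delta(i,j))$ is distributed as $\chi^2_s/s$. It falls outside $[1/2,3/2]$ with probability at most $2\exp(-s/32)\le k^{-14}$. Each $i$ is involved in at most $k^3$ such events, so Lemma~\ref{lem:lll} applies.
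\end{proof}

\subsection{What About Distant Collisions?}

A distant collision need not be well separated. General position does, however, force one of its two points to have large support. This is enough to give that point a nonzero sparse signature.

\begin{proposition}[The Landmarks]
\label{prop:landmarks}
Let $\pi$ be as in Proposition~\ref{prop:projection}. There is a PL map $f$ from the simplex of probability vectors on $[N]$ to $\R^{s'}$, where $s'\le C\log k$, with the following property. If $(x,y)$ is a distant collision of $\pi$, and $p,p'$ are supported in $I(x),I(y)$ respectively, then $f(p)\ne f(p')$.
\end{proposition}

\begin{proof}
Let $w=\min\{q,224\log k\}$. We first find a set $W\subseteq[n]$ such that, for all $i$ and $j$,
\begin{equation}
\label{eq:landmarks}
|T_i\cap W|\le2w,\qquad\text{and}\qquad|T_i\cap T_j\cap W|\ge w/4\ \text{ whenever }|T_i\cap T_j|\ge q/2 .
\end{equation}
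If $w=q$, take $W=[n]$. Otherwise include each vertex independently with probability $w/q$. By Chernoff's bounds, a condition of the first kind fails with probability at most $\exp(-w/3)$, and one of the second kind with probability at most $\exp(-w/16)=k^{-14}$. For each $i$ there are at most $k+1$ conditions, all determined by the choices in $T_i$. Lemma~\ref{lem:lll} gives $W$.

For a probability vector $p$, define
\[
a(p)=\sum_ip_i\one_{T_i\cap W},\qquad\bar a(p)=\bigl(a(p)-\tfrac1{16}\one\bigr)_+ .
\]
Since $\|a(p)\|_1\le2w$, the vector $\bar a(p)$ has at most $32w$ nonzero entries. Let $s'=\lceil64w\rceil$, let $S:\R^n\to\R^{s'}$ be a linear map with columns in general position, and put $f(p)=S\bar a(p)$. Then $f$ is PL, and $f(p)=f(p')$ implies $\bar a(p)=\bar a(p')$.

Now take $x,y,p,p'$ as in the statement. The nonzero vector $x-y$ lies in $\ker\pi$, so it has more than $D>q$ nonzero entries. By symmetry we may assume $|\supp x|>q/2$. Any two facets in $I(x)$ then share more than $q/2$ vertices. By \eqref{eq:landmarks},
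\[
2w\,\|a(p)\|_\infty\ge\|a(p)\|^2=\sum_{i,i'}p_ip_{i'}\,|T_i\cap T_{i'}\cap W|\ge w/4 .
\]
Hence $\|a(p)\|_\infty\ge1/8$, and $\bar a(p)\ne0$. Because the collision is distant, $\bar a(p)$ and $\bar a(p')$ have disjoint supports. They are therefore different.
\end{proof}

\subsection{Assembling a Continuous Encoder}

It remains to mix the labels continuously. The delicate case is that of two colliding points close to a face that their facets share, since the mixtures must then nearly agree. We arrange for the shared contributions to cancel exactly.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\pi$, $v_i$ and $f$ from Propositions~\ref{prop:projection}, \ref{prop:labels} and~\ref{prop:landmarks}. A PL map between finite complexes becomes simplicial after subdividing both complexes \citep[Theorem~2.14]{rourke1972introduction}. So there are a subdivision $\mathcal T$ of $K$, and a triangulation $\mathcal T'$ of a simplex containing $\pi(\gX_K)$, for which $\pi$ is simplicial. The map $\pi$ is injective on each facet of $K$. It therefore maps each simplex $\sigma\in\mathcal T$ affinely and bijectively onto a simplex of $\mathcal T'$, and it sends the barycenter $\hat\sigma$ to the barycenter of the image.

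For each $\sigma\in\mathcal T$, choose the index $i(\sigma)$ of a facet of $K$ that contains $\sigma$. Every $x\in\gX_K$ has a unique expression
\[
x=\sum_{l=0}^L\mu_l\hat\sigma_l,\qquad\sigma_0\subsetneq\dots\subsetneq\sigma_L,\qquad\mu_l>0,\qquad\sum_l\mu_l=1 .
\]
Let $p(x)$ be the probability vector that places mass $\mu_l$ on $i(\sigma_l)$ for each $l$. The map $p$ is continuous, and affine on each simplex of the barycentric subdivision of $\mathcal T$. Define
\begin{equation}
\label{eq:encoder}
e(x)=\Bigl(\pi x,\ \sum_ip_i(x)v_i,\ f(p(x))\Bigr)\in\R^{D+s+s'} .
\end{equation}
This map is PL, and $D+s+s'\le d+C\log k$. We show that it is injective.

Let $x\ne y$ with $\pi x=\pi y$. Apply $\pi$ to the barycentric expressions of $x$ and $y$, and use the uniqueness of such expressions in $\mathcal T'$. We obtain
\[
x=\sum_{l=0}^L\mu_l\hat\sigma_l,\qquad y=\sum_{l=0}^L\mu_l\hat\tau_l,\qquad\pi(\sigma_l)=\pi(\tau_l)\ \text{ for all }l,
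\]
with the same length and the same coefficients. Let $\ell$ be the least index with $\sigma_\ell\ne\tau_\ell$. Then $(\hat\sigma_\ell,\hat\tau_\ell)$ is also a collision. Put $I=I(\hat\sigma_\ell)$ and $J=I(\hat\tau_\ell)$. Since the chains increase,
\begin{equation}
\label{eq:tails}
i(\sigma_l)\in I\quad\text{and}\quad i(\tau_l)\in J\qquad\text{for all }l\ge\ell .
\end{equation}

\emph{Case 1: the collision $(\hat\sigma_\ell,\hat\tau_\ell)$ is adjacent.} The terms with $l<\ell$ cancel, so the second components of $e(x)$ and $e(y)$ differ by
\[
\sum_{l\ge\ell}\mu_l\bigl(v_{i(\sigma_l)}-v_{i(\tau_l)}\bigr).
\]
By \eqref{eq:tails}, this is a positive multiple of the difference between a convex combination of the labels in $I$ and a convex combination of the labels in $J$. The sets $I,J$ are well separated by Proposition~\ref{prop:projection}, and \eqref{eq:labels} holds on $I\cup J$ by Proposition~\ref{prop:labels}. By Lemma~\ref{lem:hulls}, the difference is nonzero.

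\emph{Case 2: the collision $(\hat\sigma_\ell,\hat\tau_\ell)$ is distant.} Then $\ell=0$, since otherwise the facets $i(\sigma_\ell)$ and $i(\tau_\ell)$ would both contain $\sigma_0=\tau_0$. By \eqref{eq:tails}, the vectors $p(x)$ and $p(y)$ are supported in $I$ and $J$. By Proposition~\ref{prop:landmarks}, the third components of $e(x)$ and $e(y)$ differ.

Thus $e$ is a PL injection of a compact polyhedron, and hence a PL embedding.
\end{proof}

The embedding can be realized within the constraints of the Least Volume problem.

\begin{corollary}[Exact ReLU Autoencoders]
\label{cor:relu}
Let $\gX\subset\R^{n'}$ be any geometric realization of a complex satisfying Assumption~\ref{asp:simplicial}. For some $m\le d+C\log k$, there are ReLU networks $e:\R^{n'}\to\R^m$ and $g:\R^m\to\R^{n'}$ such that $g$ is $1$-Lipschitz and $g(e(x))=x$ for all $x\in\gX$.
\end{corollary}

\begin{proof}
The embedding of Theorem~\ref{thm:main} and its inverse are PL maps defined on compact polyhedra. Each extends to a compactly supported, continuous, piecewise affine map of the ambient space with finitely many pieces. Such maps are Lipschitz, and are computed exactly by ReLU networks \citep{arora2018understanding}. Rescaling the latent space makes the decoder $1$-Lipschitz.
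\end{proof}

\subsection{Why Can the Logarithm Not Be Removed?}

The lower bound combines two classical ingredients: small hypergraphs that are not $2$-colorable, and the Borsuk--Ulam theorem. The following lemma is a known generalization of the van Kampen--Flores theorem \citep[see][Chapter~5]{matousek2003using}. We include a proof, which also bounds the reconstruction error.

\begin{lemma}[Coloring Obstruction]
\label{lem:coloring}
Let $E_1,\dots,E_N$ be distinct $r$-element subsets of $[n]$, where $n>r\ge1$. Suppose that for every $B\subseteq[n]$, either $B$ or its complement contains some $E_i$. Let $K$ have facets $[n]\setminus E_i$. Then every continuous $e:\hX_K\to\R^{n-2}$ identifies two points at distance $1$. Moreover, $\gX_K$ has overhead at least $r-1$.
\end{lemma}

\begin{proof}
For $z\in\R^n$, let $\tau(z)=\min_i\max_{t\in E_i}z_t$. The set $\{t:z_t<\tau(z)\}$ contains no $E_i$, so its complement contains one. Hence $-\tau(-z)=\max_i\min_{t\in E_i}z_t\ge\tau(z)$. The function
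\[
c(z)=\tfrac12\bigl(\tau(z)-\tau(-z)\bigr)
\]
is therefore continuous and odd, with $c(z)\ge\tau(z)$. It follows that $(z-c(z)\one)_+$ vanishes on some $E_i$.

On the $(n-2)$-sphere $\{z\perp\one:\|z\|=1\}$, define the odd map
\[
u(z)=\frac{z-c(z)\one}{\|z-c(z)\one\|}.
\]
Then $u(z)_+\in\hX_K$, and $u(z)_+-u(-z)_+=u(z)$ has norm $1$. The Borsuk--Ulam theorem, applied to $z\mapsto e(u(z)_+)$, proves the first claim.

If $h:\gX_K\to\R^m$ is a continuous injection, then $x\mapsto\|x\|_1\bigl(1,h(x/\|x\|_1)\bigr)$, with $0\mapsto0$, is a continuous injection of $\hX_K$ into $\R^{m+1}$. Thus $m\ge n-2$. Since $K$ has dimension $n-r-1$, its overhead is at least $r-1$.
\end{proof}

In particular, on $\hX_K$, a continuous encoder with at most $n-2$ outputs incurs a reconstruction error of at least $1/2$ at some point, whatever the decoder.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We apply Lemma~\ref{lem:coloring} with $n=d+1+r$, so that $K$ has dimension $d$.

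For the first statement, let $r=1+\min\{\lfloor\log_4k\rfloor,d+1\}$. Then $2r-1\le n$. Take all the $r$-element subsets of $[2r-1]$. There are $\binom{2r-1}{r}\le4^{r-1}\le k$ of them, and any $2$-coloring of $[2r-1]$ has $r$ elements of one color.

For the second statement, let $r=\lfloor\log_2k-2\log_2\log_2k\rfloor-2$. If $r<1$ the claimed bound is negative and there is nothing to prove. Otherwise $2r^2\le n$, and we use the construction of \citet{erdos1964combinatorial}. Draw $4r^22^r\le k$ independent uniform $r$-element subsets of $[2r^2]$. For a fixed $2$-coloring, each subset is monochromatic with probability at least
\[
\binom{r^2}{r}\Big/\binom{2r^2}{r}\ge2^{-r}\prod_{l=0}^{r-1}\Bigl(1-\frac l{r^2}\Bigr)\ge2^{-r-1}.
\]
The probability that some coloring makes none of them monochromatic is at most $2^{2r^2}\exp(-2r^2)<1$. So a suitable family exists, and we discard repetitions. It gives overhead at least $r-1\ge\log_2k-2\log_2\log_2k-4$.
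\end{proof}

\begin{remark}[Simplices Cannot Be Replaced by Arbitrary Balls]
\label{rem:balls}
\citet{adiprasito2022subexponential} construct PL triangulations of $\mathbb{RP}^d$ with $\exp(O(\sqrt d\log d))$ vertices. The dual cells cover $\mathbb{RP}^d$ by that many $d$-dimensional balls, any two of which are disjoint or meet in a common boundary ball. When $d$ is a power of $2$, the space $\mathbb{RP}^d$ does not embed topologically in $\R^{2d-1}$ \citep{thom1952espaces}. Its overhead $d$ is then far larger than the logarithm of the number of balls.
\end{remark}

\section{Implementation: An Explicit Stable Encoder}
\label{sec:implementation}

The encoder \eqref{eq:encoder} uses a subdivision that can be very large, and its proof gives no quantitative stability. We now replace the subdivision by a formula, with the total number of facets in place of the facet degree.

\begin{theorem}[Stable Encoder]
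\label{thm:stable}
Let $K$ be a $d$-dimensional complex with $N\ge2$ facets. For some $m\le d+C\log N$, there is a map $e:\hX_K\to\R^m$ such that
\[
\|x-y\|\le\|e(x)-e(y)\|\le m^C\|x-y\|^{1/3}\qquad\text{for all }x,y\in\hX_K .
\]
Consequently there is a $1$-Lipschitz decoder $g:\R^m\to\R^n$ with $g(e(x))=x$ on $\hX_K$.
\end{theorem}

The last sentence follows from the lower bound and Kirszbraun's extension theorem. The upper bound keeps the latent set within a ball of polynomial radius. As before, we may assume that all facets have size $q=d+1$.

\subsection{A Well-Conditioned Projection}

We use Gordon's inequality \citep{gordon1988milman} in the following form. Let $Z$ be a $D'\times b$ matrix of independent standard Gaussians, let $\Omega$ be a closed subset of the unit sphere of $\R^b$, and let $\xi\sim\mathcal N(0,I_b)$. With probability at least $1-\exp(-t^2/2)$,
\begin{equation}
\label{eq:gordon}
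\min_{z\in\Omega}\|Zz\|\ge\sqrt{D'-1}-\mathbb E\max_{z\in\Omega}\langle\xi,z\rangle-t .
\end{equation}

\begin{lemma}[Conditioning]
\label{lem:conditioning}
For some $D$ with $q<D\le q+C\log N$, there is a $D\times n$ matrix $A$ such that:
\begin{enumerate}
\item[(a)] $\|Az\|\le4\sqrt D\,\|z\|$ whenever $z$ is supported in the union of two facets;
\item[(b)] $\|z\|\le6D^2\|Az\|$ whenever $z=x-y$, where $x,y\in\R^n_+$ are supported in $T_i\cap T_{i'}$ and $T_j\cap T_{j'}$ respectively, and $(i,i',j,j')$ is loose.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $D=q+r$ with $r=\lceil C_1\log N\rceil$, where $C_1$ is a large absolute constant, and let $A$ have independent standard Gaussian entries.

Fix a pair of facets. The corresponding submatrix has norm at most $\sqrt D+\sqrt{2q}+\sqrt D\le4\sqrt D$, except with probability $\exp(-D/2)$. This gives (a) for that pair.

Next fix a facet $T_i$. The distance from one of its columns to the span of its other $q-1$ columns is distributed as the norm of a standard Gaussian vector in $\R^{r+1}$. It is below $1/q$ with probability at most $(0.8/q)^{r+1}$. So, except with probability $0.8^r$,
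\begin{equation}
\label{eq:facet}
\|Az\|\ge\|z\|_\infty/q\ge q^{-3/2}\|z\|\qquad\text{whenever }\supp z\subseteq T_i .
\end{equation}

Finally fix a loose quadruple, with the notation of Lemma~\ref{lem:slack}, and suppose $b\ge1$. Condition on the columns indexed by $F\cap G$, and project the columns indexed by $F\triangle G$ onto their orthogonal complement. This yields a standard Gaussian $D'\times b$ matrix. The vector $z_{F\triangle G}$ lies in a fixed orthant, for which the expectation in \eqref{eq:gordon} is at most $\sqrt{b/2}$. Since $D'=b/2+\lambda\le50\lambda$ and $\lambda\ge r\ge2$,
\[
\sqrt{D'-1}-\sqrt{b/2}=\frac{\lambda-1}{\sqrt{D'-1}+\sqrt{b/2}}\ge\frac{\lambda/2}{2\sqrt{50\lambda}}\ge\frac{\sqrt r}{30}.
\]
Take $t=\sqrt r/60$ and $r\ge3600$. Except with probability $\exp(-r/7200)$, we get
\begin{equation}
\label{eq:cone}
\|Az\|\ge\|z_{F\triangle G}\|
\end{equation}
for all $z$ as in (b). This is also true, trivially, when $b=0$.

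There are at most $3N^4$ exceptional events, so for large $C_1$ some $A$ avoids them all. By \eqref{eq:facet}, (a) and \eqref{eq:cone},
\[
\|z_{F\cap G}\|\le q^{3/2}\bigl(\|Az\|+\|Az_{F\triangle G}\|\bigr)\le q^{3/2}(1+4\sqrt D)\|Az\| .
\]
Adding \eqref{eq:cone} proves (b).
\end{proof}

\subsection{Mixing the Labels at One Scale}

The proof of Proposition~\ref{prop:labels}, with a union bound over all pairs, gives labels $v_i\in\R^s$ that satisfy \eqref{eq:labels} for all $i,j$, where $s\le C\log N$. Translate them so that $v_1=0$. Then $\|v_i\|\le\sqrt{3q}$. Put $\ell=\lceil\log N\rceil$. For $\rho>0$ and $x\in\hX_K$, define
\[
\phi_i(x)=\Bigl(1-\frac{\|x-x_{T_i}\|}{\rho}\Bigr)_+,\qquad h_\rho(x)=\frac{\sum_i\phi_i(x)^\ell\,v_i}{\sum_i\phi_i(x)^\ell}.
\]
The denominator is at least $1$, because $x$ is supported in some facet.

\begin{lemma}[One Scale]
\label{lem:scale}
Let $\Lambda=100D^3$. The map $h_\rho$ is bounded by $\sqrt{3q}$ and is $(12\ell\sqrt{3q}/\rho)$-Lipschitz. Moreover,
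\[
\|x-y\|>\Lambda\bigl(\rho+\|A(x-y)\|\bigr)\quad\Longrightarrow\quad\|h_\rho(x)-h_\rho(y)\|\ge\tfrac12 .
\]
\end{lemma}

\begin{proof}
Boundedness is clear. Write $\Phi(x)=\sum_i\phi_i(x)^\ell\ge1$. H\"older's inequality gives
\[
\sum_i\phi_i(x)^{\ell-1}\le N^{1/\ell}\,\Phi(x)^{1-1/\ell}\le3\,\Phi(x).
\]
Each $\phi_i$ is $(1/\rho)$-Lipschitz, so
\[
\sum_i\bigl|\phi_i(x)^\ell-\phi_i(y)^\ell\bigr|\le\frac{6\ell\,\|x-y\|}{\rho}\max\{\Phi(x),\Phi(y)\}.
\]
The normalized weights therefore differ by at most $12\ell\|x-y\|/\rho$ in the $1$-norm. This proves the Lipschitz bound.

Let $I=\{i:\phi_i(x)>0\}$ and $J=\{j:\phi_j(y)>0\}$. If these sets are well separated, Lemma~\ref{lem:hulls} gives $\|h_\rho(x)-h_\rho(y)\|\ge1/2$. Otherwise take a loose quadruple in $I\times I\times J\times J$, with intersections $F$ and $G$. Then $\|x-x_F\|\le2\rho$ and $\|y-y_G\|\le2\rho$. Lemma~\ref{lem:conditioning}, applied to $x_F-y_G$ and to the two remainders, gives
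\[
\|x-y\|\le4\rho+6D^2\bigl(\|A(x-y)\|+16\sqrt D\rho\bigr)\le\Lambda\bigl(\rho+\|A(x-y)\|\bigr).\qedhere
\]
\end{proof}

\subsection{Combining All Scales}

Following \citet{assouad1983plongements}, we reuse the same latent coordinates for widely separated scales.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Put $M=12\ell\sqrt{3q}\,\Lambda$ and $\epsilon=1/(32M)$. For $j\ge1$, let $h^{(j)}=h_\rho$ with $\rho=\epsilon^{3j}/\Lambda$. Each $h^{(j)}$ is bounded by $M$ and is $M\epsilon^{-3j}$-Lipschitz. Define
\[
H_0=\sum_{j\text{ even}}\epsilon^jh^{(j)},\qquad H_1=\sum_{j\text{ odd}}\epsilon^jh^{(j)},\qquad e(x)=\frac8\epsilon\bigl(Ax,\,H_0(x),\,H_1(x)\bigr).
\]
The latent dimension is $m=D+2s\le d+C\log N$.

Let $x\ne y$ and $t=\|x-y\|\le2$. Choose $j\ge1$ with $2\epsilon^{3j}<t\le2\epsilon^{3j-3}$.

If $\|A(x-y)\|\ge t/(2\Lambda)$, the lower bound holds, because $\epsilon/8\le1/(2\Lambda)$. Otherwise Lemma~\ref{lem:scale} gives $\|h^{(j)}(x)-h^{(j)}(y)\|\ge1/2$. Let $H$ be the one of $H_0,H_1$ that contains the $j$th term. Bound its later terms by their size and its earlier terms by their Lipschitz constants. Their total contribution to $H(x)-H(y)$ has norm at most
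\[
2M\sum_{a\ge1}\epsilon^{j+2a}+2M\sum_{a\ge1}\epsilon^{j+4a-3}\le8M\epsilon^{j+1}=\frac{\epsilon^j}4 .
\]
Hence $\|H(x)-H(y)\|\ge\epsilon^j/4\ge\epsilon t/8$, which again gives the lower bound.

For the upper bound, each $H\in\{H_0,H_1\}$ satisfies
\[
\|H(x)-H(y)\|\le Mt\sum_{1\le l<j}\epsilon^{-2l}+2M\sum_{l\ge j}\epsilon^l\le8M\epsilon^{j-1}\le\frac{8M}{\epsilon}\,t^{1/3}.
\]
Also $\|A(x-y)\|\le4\sqrt D\,t\le8\sqrt D\,t^{1/3}$. All these constants are bounded by a fixed power of $m$.
\end{proof}

\section{Related Works}
\label{sec:related}

The bound $2d+1$ cannot be improved for arbitrary complexes, by the examples of van Kampen and Flores. Sarkaria's theorem turns colorings of Kneser graphs into further obstructions \citep[see][Chapter~5]{matousek2003using}. On the positive side, \citet{frick2023embedding} characterize the complexes on $m+3$ vertices that embed in the $m$-sphere. \citet{gromov2012generalizations} study the thickness of embeddings of complexes with bounded local degree, in dimensions at least $2d+1$. We know of no earlier theorem that uses the local degree to lower the dimension itself. Table~\ref{tab:comparison} compares the available bounds.

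\begin{table}[ht]
\centering
\small
\caption{Latent dimensions that suffice for a $d$-dimensional complex with $N\ge2$ facets and facet degree at most $k$, in its standard realization.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Method & Encoder & Exact? & Latent dimension\\
\midrule
General position & Linear & Yes & $2d+1$\\
Random projection (Remark~\ref{rem:linear}) & Linear & Yes & $d+O(\sqrt{(d+1)\log N})$\\
Stable manifold widths & Lipschitz & Error $\eta<1/2$ & $O(d\log(1/\eta)+\log N)$\\
Theorem~\ref{thm:main} & PL & Yes & $d+O(\log k)$\\
Theorem~\ref{thm:stable} & H\"older & Yes & $d+O(\log N)$\\
\bottomrule
\end{tabular}
\end{table}

In signal processing, \citet{lu2008theory} and \citet{blumensath2009sampling} analyze linear measurements of unions of subspaces, where the largest dimension of a sum of two subspaces sets the threshold. The gain from nonnegativity in Lemma~\ref{lem:wendel} is the effect that \citet{donoho2010counting} quantify for randomly projected orthants. The second row of Table~\ref{tab:comparison} is a direct consequence of that line of work. For nonlinear encoders, \citet{cohen2022optimal} bound stable approximate reconstruction in terms of metric entropy, which gives the third row.

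Several of our tools come from elsewhere. The labels are a Johnson--Lindenstrauss embedding \citep{johnson1984extensions}. The local lemma was used to reduce dimension locally by \citet{abraham2009low}. Lifting a nondegenerate simplicial map to an embedding is studied by \citet{melikhov2020lifting}. What is new here is the division of work between the projection and the labels. The projection is allowed to fail, but for nearby facets only in a well-separated way, and logarithmically many further coordinates repair all the failures.

\section{Conclusion}
\label{sec:conclusion}

This work gives a worst-case answer, for simplicial datasets, to the question of how much intersections raise the embedding dimension. The main findings are:

\begin{itemize}
\item The overhead is at most logarithmic in the number of facets that any one facet meets. This holds however many facets there are in total.
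\item The logarithmic order is attained, until it reaches the general position bound.
\item The bound is compatible with the constraints of Least Volume: exact reconstruction, a continuous encoder and a $1$-Lipschitz decoder.
\end{itemize}

The results have three limitations:

\begin{itemize}
\item \textit{They depend on a triangulation.} A curved dataset may have only triangulations of exponential facet degree, and then nothing is gained. Remark~\ref{rem:balls} shows that counting curved pieces cannot replace counting simplices in Theorem~\ref{thm:main}.
\item \textit{The constant is not sharp.} We do not know whether the coefficient of $\log_2k$ can be brought down to the value $1$ that appears in Theorem~\ref{thm:lower}.
\item \textit{They concern existence.} Theorem~\ref{thm:main} does not bound the size or the conditioning of the networks, and Theorem~\ref{thm:stable} uses the total number of facets. Neither shows that training will find these autoencoders.
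\end{itemize}

\end{document}
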